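# Expressivity of Łukasiewicz Modal Probabilistic Logics: Bisimulation and Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which functions on finite probabilistic Kripke models are definable in modal Łukasiewicz logic, with crisp accessibility and without product connectives. They are the functions that are invariant under bounded bisimulation, are piecewise linear with integer coefficients of bounded total size, and satisfy a piecewise convexity condition that we call *respecting mixing*. This extends McNaughton's theorem to modal logic. It also gives an exact van Benthem–Rosen theorem: a first-order Łukasiewicz formula is equivalent to a modal one iff it is bisimulation-invariant and respects mixing. The second condition cannot be dropped. Both theorems cover ordinary modal Łukasiewicz logic as well. Finally, over finite models, it is decidable whether full truth of a formula, possibly with products, is expressible in the Boolean-event fragment of Fagin and Halpern's logic with polynomial inequalities. When it is, a doubly exponential increase in length can be unavoidable.

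## 1 Introduction

There are two established ways to put probabilities into a propositional language. Fagin, Halpern and Megiddo [FHM90] use inequalities between probability terms as two-valued atoms. Hájek, Godo and Esteva [HGE95] use the probability of an event as a truth degree and combine degrees by Łukasiewicz connectives. The relationship between the two approaches is well understood [BCN20]. The basic fact is McNaughton's theorem [McN51]: Łukasiewicz formulas define exactly the continuous piecewise linear functions $[0,1]^m\to[0,1]$ with integer coefficients.

Both approaches have modal versions, due respectively to Fagin and Halpern [FH94] and to Majer and Sedlár [MS25]. Kozhemiachenko and Sedlár [KS25] show by examples that the many-valued version expresses lower and upper probabilities and comparisons between them. They ask how its expressivity compares with that of the corresponding fragment of [FH94]. A more basic question is what modal Łukasiewicz formulas express at all. For classical modal logic, van Benthem [vB76] and Rosen [Ros97] showed that the answer is the bisimulation-invariant first-order properties. Wild et al. [WSPK18, WSPK19] prove approximate versions for non-expansive connectives and leave the Łukasiewicz connectives open.

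We answer both questions for crisp accessibility relations. Our main result is a modal McNaughton theorem for the product-free language (Theorem 1). Besides the expected conditions of bounded depth and bounded integer slopes, it needs one more. Roughly, once the space of models is cut into finitely many polytopes, adding a mixture of two accessible possibilities from one polytope has no effect, and an error in one ingredient counts only in proportion to its weight. It follows that this condition is exactly what a bisimulation-invariant first-order Łukasiewicz formula needs in order to be modal, both over finite models and over all models (Theorem 2). No approximation is involved, and no connectives are added. For the comparison with [FH94], we work over finite models and allow products. We characterise and decide when full truth of a formula has a two-valued description (Theorem 3), and we prove a doubly exponential lower bound on its length (Theorem 4).

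Section 2 fixes the semantic structures. Section 3 introduces the languages and the three conditions, and discusses earlier work. Section 4 proves the characterisation theorems. Section 5 treats the logic of Fagin and Halpern, and Section 6 lists open problems.

## 2 Probabilistic frames

Fix a finite set $\mathsf A$ of modal indices and a non-empty finite list of *atoms* $\pi_1,\dots,\pi_n$. An atom is either $\mathsf{Pr}(\alpha)$ for a Boolean term $\alpha$, or a rational constant in $[0,1]$. A probability measure on the Boolean valuations gives each atom a value. Let $\Lambda\subseteq[0,1]^n$ be the set of vectors obtained in this way. It is a *rational polytope*, that is, the convex hull of finitely many rational points.

**Definition 1** (Frames and models). A *frame* is a pair $\langle W,R\rangle$ with $W\neq\varnothing$ and $R_a\subseteq W\times W$ for $a\in\mathsf A$. A *model* adds a map $\mu:W\to\Lambda$. We call $\mu(w)$ the *label* of $w$. Bisimulations and $d$-step bisimulations are defined as usual, with related states required to have equal labels.

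These are the sample-independent models of [KS25], seen through the chosen atoms. We use the definitions of that paper but none of its complexity results.

**Example 1.** If the atoms are $\mathsf{Pr}(\alpha)$ for all complete conjunctions $\alpha$ over some variables, then $\Lambda$ is a simplex and labels are probability distributions. If the atoms are $\mathsf{Pr}(p_1),\dots,\mathsf{Pr}(p_n)$ for distinct variables, then $\Lambda=[0,1]^n$. In that case we obtain the models of ordinary modal Łukasiewicz logic [HT13].

**Definition 2** (Trees). A *shape* $S$ is a finite rooted tree whose edges carry indices from $\mathsf A$. A *tree* is a model on a shape, pointed at its root. We identify the trees of shape $S$ with the points of the polytope $\Lambda^S$. The set of trees of height at most $j$ is $T_j$.

The *distance* $\rho(t,u)\in[0,1]$ between two trees is defined recursively. It is the maximum of the distance between their root labels and, for each $a$, the Hausdorff distance between their sets of $a$-successor subtrees. Two empty sets are at distance $0$. An empty and a non-empty set are at distance $1$.

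Throughout, $\|\cdot\|$ and $\operatorname{dist}$ refer to the maximum norm. Every finite pointed model is $d$-bisimilar to a member of $T_d$, namely its truncated unravelling.

**Definition 3** (Contexts). A *context* $C$ is a tree with a distinguished node and a distinguished index $a$. For a finite list $Y$ of trees, $C[Y]$ is obtained by attaching the members of $Y$ as new $a$-successors of that node.

## 3 Modal and first-order probabilistic logic

**Definition 4** (Languages). The modal language $\mathcal L$ is given by
$$\phi::=\pi_i\mid\neg\phi\mid\phi\to\phi\mid\Box_a\phi .$$
The value of $\pi_i$ at $w$ is the $i$-th coordinate of $\mu(w)$. The connectives are interpreted by $\neg x=1-x$ and $x\to y=\min(1,1-x+y)$. The value of $\Box_a\phi$ is the infimum of the values of $\phi$ at the $a$-successors, with $\inf\varnothing=1$. The language $\mathcal L_{\mathsf{Pr}}$ of [KS25] adds multiplication, its residuum and the constant $\frac12$.

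The first-order language $\mathcal L_{\mathrm{FO}}$ has atomic formulas $\pi_i(v)$, $R_a(v,v')$ and $v=v'$, the last two with values in $\{0,1\}$. It has the connectives $\neg$ and $\to$, and the quantifier $\forall$, interpreted as an infimum.

We use the usual abbreviations $\top$, $\wedge$ (minimum), $\vee$ (maximum), $\oplus$ (truncated sum), $\leftrightarrow$ (with value $1-|x-y|$), $\Diamond_a$ and $\exists$. The standard translation embeds $\mathcal L$ in $\mathcal L_{\mathrm{FO}}$.

**Convention 1.** The length of $\phi$ is $\ell(\phi)$, and its value at the root of a tree $t$ is $\phi(t)$. For a finite set $\Theta$ of formulas, $\Theta(t)\in[0,1]^\Theta$ is the vector of their values.

A function on a rational polytope is *piecewise linear* if it is continuous and agrees at every point with one of finitely many rational affine functions, its *pieces*. It is *integral* if the pieces can be chosen with integer coefficients, including the constant term. The hyperplanes on which two pieces agree cut the domain into finitely many rational polytopes, and the function is affine on each of them.

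**Definition 5** (Queries). A *query* $F$ assigns a number in $[0,1]$ to every finite pointed model.

1. $F$ has *depth $d$* if it is invariant under $d$-step bisimulation.
2. $F$ has *bounded slope* if there is $L$ with the following property. On every finite pointed frame, $F$ is an integral piecewise linear function of $\mu\in\Lambda^W$, and in each piece the absolute values of the non-constant coefficients sum to at most $L$.
3. $F$ *respects mixing* if for every shape $S$ there are a number $N$ and finitely many rational polytopes, called *cells*, with union $\Lambda^S$, such that
$$\bigl|F(C[y,\,t,\,(1-\lambda)y+\lambda z])-F(C[y,\,t])\bigr|\le N\lambda\,\rho(z,t)\tag{M}$$
for all $y,z$ in a common cell, all $\lambda\in[0,1]$, all trees $t$ and all contexts $C$.

For $t=z$, condition (M) says that an agent who considers $y$ and $z$ possible may as well consider their mixtures possible. This is a piecewise version of the familiar fact that lower probabilities do not distinguish a set of measures from its convex hull. For general $t$, the ingredient $z$ is only approximately present, and the error is discounted by its weight $\lambda$.

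We need the van Benthem–Rosen theorem in Otto's form [Ott04]. A classical first-order formula of quantifier rank $q$ that is bisimulation-invariant over finite structures is equivalent over them to a modal formula of depth at most $2^q-1$. The same holds over all structures.

**Proposition 1.** *Let $\xi(v)\in\mathcal L_{\mathrm{FO}}$ have quantifier rank $q$. Then $\xi$ has bounded slope. If $\xi$ is bisimulation-invariant over finite models, then it has depth $2^q-1$.*

*Proof.* Fix a finite frame and an assignment. The pieces of an implication are $1$ and the functions $1-h+h'$, where $h,h'$ are pieces of its parts. The pieces of a universal formula are among those of its instances. By induction, $L=\ell(\xi)$ works.

For the second claim, fix a finite $\Lambda_0\subseteq\Lambda$. On models with labels in $\Lambda_0$, every subformula takes only finitely many values. Introduce a unary predicate for each element of $\Lambda_0$. Read a classical structure as a model by giving each state the first label whose predicate holds there, or a default label if there is none.

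By induction, "$\xi\ge r$" is expressed by a classical formula of rank at most $q$: connectives become Boolean combinations, and $\forall$ remains $\forall$. This formula is bisimulation-invariant, so Otto's theorem applies to it. Any two finite models have their labels in a common $\Lambda_0$, and the claim follows. ∎

**Proposition 2.** *Every $\phi\in\mathcal L$ of modal depth at most $d$ has depth $d$ and bounded slope, and respects mixing.*

*Proof.* The first claim is standard, and the second follows from Proposition 1. Given $S$, choose cells on which all subformulas of $\phi$ are affine. Put $x=(1-\lambda)y+\lambda z$ and $\varepsilon=\lambda\,\ell(\phi)\,\rho(z,t)$.

An easy induction gives $|\psi(z)-\psi(t)|\le\ell(\psi)\rho(z,t)$. Hence every subformula $\psi$ satisfies
$$\psi(x)=(1-\lambda)\psi(y)+\lambda\psi(z)\ge\min(\psi(y),\psi(t))-\varepsilon .$$
So attaching $x$ changes the value of $\Box_a\psi$ at the distinguished node by at most $\varepsilon$. By induction on subformulas $\chi$, it changes the value of $\chi$ at every old node by at most $\ell(\chi)\varepsilon$. Thus (M) holds with $N=\ell(\phi)^2$. ∎

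**Example 2.** Let $\pi=\mathsf{Pr}(p)$. The formula
$$\exists v'\,\bigl(R_a(v,v')\wedge(\pi(v)\leftrightarrow\pi(v'))\bigr)$$
says that the actual probability of $p$ is close to one that $a$ considers possible. It is bisimulation-invariant. In any finite cover of $\Lambda$, some cell contains labels $y,z$ with different values of $\pi$. Give a root the label $(y+z)/2$ and the successors $y,z$. Adding their midpoint as a third successor changes the value, so (M) fails with $t=z$. The formula therefore has no equivalent in $\mathcal L$.

**Example 3.** The case $t=z$ of (M) is not enough either. Take the atoms $\pi=\mathsf{Pr}(p)$ and $\frac12$, identify $\Lambda$ with $[0,1]$, and consider
$$\exists v'\,\bigl(R_a(v,v')\wedge((\pi(v)\wedge\tfrac12)\to\pi(v'))\wedge(\pi(v')\to\tfrac12)\bigr).$$
The quantified formula is monotone in $\pi(v')$ on each side of $\frac12$. So (M) holds for $t=z$.

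However, in any finite cover some cell contains $z=\frac12$ and $y=\frac12-\eta$ with $\eta>0$. Let $t=\frac12+\lambda\eta$, and label the root with $y+\lambda\eta$. Adding the mixture raises the value by $\lambda\eta$, whereas (M) allows only $N\lambda^2\eta$. This fails for small $\lambda$.

**Remark 1.** The closest earlier result is that of Wild, Schröder, Pattinson and König [WSPK18]. They use Zadeh connectives with constant shifts, and they allow many-valued accessibility, which we do not. They show that first-order formulas that are non-expansive for behavioural distance can be uniformly approximated by modal formulas. They also point out that Łukasiewicz connectives violate non-expansiveness. Our $\rho$ is their distance in the crisp case.

Other work on the expressivity of many-valued modal logics concerns Hennessy–Milner properties [MM18] and Lindström theorems over finite chains [BO20]. In the classical setting, bounded depth leaves finitely many types, and definability follows at once. Here it leaves an infinite-dimensional space of types, and Examples 2 and 3 already have depth one.

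## 4 Expressivity

We now prove the converse of Proposition 2. There are three obstacles.

- Convex hulls have infinitely many parameters, while a formula reads only finitely many. Lemma 2 deals with this.
- Trees on which some formulas have close values may be far apart, so (M) does not apply to them directly. Lemma 3 deals with this.
- The final formula must be built without division. Lemmas 4 and 5 deal with this.

In the lemmas, all sets of formulas are finite subsets of $\mathcal L$.

**Convention 2** (Recording maxima). Let $f$ be piecewise linear on $[0,1]^\Theta$. Choose positive integers $b,m$ such that $bf$ is integral with values in $[-m,m]$, taking $b=1$ if $f$ is integral. By McNaughton's theorem, for $-m\le i<m$ there is a propositional combination $\theta_i$ of $\Theta$ with value $\min(1,\max(0,bf-i))$. If the set $Y$ of $a$-successor subtrees of $t$ is non-empty, then
$$b\max_{u\in Y}f(\Theta(u))=-m+\sum_i(\Diamond_a\theta_i)(t).\tag{1}$$
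A set of formulas *records $f$ over $\Theta$* if it contains the atoms and all formulas $\Diamond_a\top$ and $\Diamond_a\theta_i$. Recording adds at most one to the modal depth.

**Lemma 1.** *Let $\Theta$ and $j$ be given, together with a finite cover of each $\Lambda^S$ by rational polytopes. Then $\Theta(T_j)$ is a finite union of rational polytopes $\sigma$ with the following property. There are a shape $S$ of height at most $j$ and a rational affine map $s_\sigma:\sigma\to\Lambda^S$ such that $\Theta(s_\sigma(x))=x$, and the image of $s_\sigma$ lies in one member of the cover.*

*Proof.* Prune a tree by keeping, at each node and for each subformula $\Box_a\psi$, one $a$-successor at which $\psi$ is least. This preserves the values of all subformulas at the remaining nodes. So finitely many shapes produce all of $\Theta(T_j)$.

For each of these shapes, refine the cover into rational polytopes $K$ on which $\Theta$ is affine. By Carathéodory's theorem, $\Theta(K)$ is the union of the simplices spanned by affinely independent images of vertices of $K$. For such a simplex $\sigma$, send each vertex back to a vertex of $K$ above it, and extend affinely. ∎

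The next lemma says that a non-constant function of finite sets with bounded slope must somewhere behave like a maximum.

**Lemma 2** (Splitting). *Let $U\subseteq\mathbb R^m$ be non-empty, convex and open in its affine hull. Let $G=-G$ be a finite set of linear forms, each non-constant on $U$, and let $L\in\mathbb N$. Let $\Psi$ be a real function on the non-empty finite subsets of $U$. Suppose that each function $\Psi_k(y_1,\dots,y_k)=\Psi(\{y_1,\dots,y_k\})$ is continuous and agrees everywhere with one of finitely many pieces*
$$c+g_1(y_1)+\dots+g_k(y_k),\qquad c\in\mathbb R,\quad g_i\in G\cup\{0\},$$
*in which at most $L$ of the $g_i$ are non-zero.*

*If $\Psi$ is not constant, then there are a finite $Z\subseteq U$, a relatively open ball $B\subseteq U$, a form $g\in G$, a number $c$ and a sign such that*
$$\Psi(Z\cup\{y,y'\})=c\pm\max(g(y),g(y'))\qquad\text{for all }y,y'\in B.$$

*Proof.* Call a piece of $\Psi_k$ *essential* if it agrees with $\Psi_k$ on a non-empty open subset of $U^k$. The union of these open sets is dense. Some $\Psi_k$ is non-constant, so it has a non-constant essential piece.

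Among all $k$ and all essential pieces of $\Psi_k$, choose a piece $h$ that depends on as many of its arguments as possible. This is possible because of the bound $L$. Permuting arguments, assume that $h$ depends on its first argument, through $g_1\in G$. Let $O$ be a non-empty open set on which $\Psi_k=h$.

Call a piece $h'$ of $\Psi_{k+1}$ *tight* if $h'(y_1,y_1,y_2,\dots,y_k)=h(y_1,\dots,y_k)$ throughout $U^k$. Choose $(x_1,\dots,x_k)\in O$ at which this equation fails for every piece that is not tight. We have $\Psi_{k+1}(x_1,x_1,x_2,\dots,x_k)=h(x_1,\dots,x_k)$. By continuity, only tight pieces agree with $\Psi_{k+1}$ at points of some neighbourhood $O'$ of $(x_1,x_1,x_2,\dots,x_k)$.

A tight piece depends on the same arguments among $y_2,\dots,y_k$ as $h$ does. If it is essential, then by the choice of $h$ it cannot depend on both of its first two arguments. Its value at $(y,y',y_2,\dots,y_k)$ is therefore $h(y,y_2,\dots,y_k)$ or $h(y',y_2,\dots,y_k)$. By density and continuity, $\Psi_{k+1}$ takes one of these two values at every point of $O'$.

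Put $Z=\{x_2,\dots,x_k\}$, and let $B$ be a small ball around $x_1$. For a constant $c$, we get
$$\Psi(Z\cup\{y,y'\})\in\{c+g_1(y),\ c+g_1(y')\}\qquad(y,y'\in B).$$
By continuity, the same alternative holds throughout the convex set where $g_1(y)>g_1(y')$. The left side is symmetric in $y$ and $y'$. So it equals $c+\max(g_1(y),g_1(y'))$ throughout, or $c-\max(-g_1(y),-g_1(y'))$ throughout. ∎

The next lemma uses Hoffman's bound [Hof52]. For every matrix $A$ there is $\kappa$ with the following property. If $P=\{y\mid Ay\le b\}$ is non-empty and $x$ violates each inequality by at most $\delta$, then $\operatorname{dist}(x,P)\le\kappa\delta$.

**Lemma 3** (Lifting). *For every $\Theta$ of modal depth at most $j$, there are $\Theta'\supseteq\Theta$ of modal depth at most $j$ and $c\ge1$ with the following property. For all $t,u\in T_j$ there is $u'\in T_j$ such that*
$$\Theta(u')=\Theta(u)\qquad\text{and}\qquad\rho(t,u')\le c\,\|\Theta'(t)-\Theta'(u)\|.$$

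*Proof.* We use induction on $j$. For $j=0$, add the atoms to $\Theta$ and take $u'=u$.

For $j>0$, let $\Xi$ consist of the atoms and all $\psi$ such that some $\Box_a\psi$ occurs in $\Theta$ outside the scope of other modalities. The root label and the values of the formulas $\Box_a\psi$, for $\psi\in\Xi$, determine the values of $\Theta$. Obtain $\Xi'\supseteq\Xi$ from the induction hypothesis. By Lemma 1, write $V=\Xi'(T_{j-1})$ as a union of rational polytopes $\tau_1,\dots,\tau_r$. We regard each $\psi\in\Xi$ as a coordinate on $V$.

Let $\Theta'\supseteq\Theta$ record over $\Xi'$ the functions
$$-\psi,\qquad \operatorname{dist}\Bigl(\cdot,\bigcup_{i\in I}\tau_i\Bigr),\qquad -\psi-\operatorname{dist}(\cdot,\tau_i),$$
for all $\psi\in\Xi$, all non-empty $I\subseteq\{1,\dots,r\}$ and all $i$.

Put $\delta=\|\Theta'(t)-\Theta'(u)\|$. If $\delta=1$, take $u'=u$. Otherwise fix $a$, and let $X,Y\subseteq V$ be the sets of $\Xi'$-vectors of the $a$-successors of $t$ and $u$. Because of $\Diamond_a\top$, both sets are empty or neither is. In the first case, $u'$ gets no $a$-successors. In the second, (1) shows that each recorded function has maxima on $X$ and $Y$ that differ by $O(\delta)$. All implied constants are independent of $t$ and $u$. Put
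$$m_\psi=\min_Y\psi,\qquad Q=\{y\mid\psi(y)\ge m_\psi\text{ for all }\psi\in\Xi\}.$$

By the first family of functions, every $x\in X$ violates the inequalities of $Q$ by at most $O(\delta)$. Apply the second family with $I=\{i\mid\tau_i\cap Y\ne\varnothing\}$. It shows that $x$ is within $O(\delta)$ of some $\tau_i$ that meets $Y$, and hence meets $Q$. By Hoffman's bound, $x$ is within $O(\delta)$ of a point of $\tau_i\cap Q$.

Now fix $\psi\in\Xi$, and let $\tau_i$ contain a point of $Y$ at which $\psi=m_\psi$. By the third family, some $x\in X$ satisfies $\psi(x)+\operatorname{dist}(x,\tau_i)\le m_\psi+O(\delta)$. Since $\psi(x)\ge m_\psi-O(\delta)$, both $\operatorname{dist}(x,\tau_i)$ and $|\psi(x)-m_\psi|$ are $O(\delta)$. By Hoffman's bound, $x$ is within $O(\delta)$ of a point of the non-empty set $\tau_i\cap Q\cap\{\psi=m_\psi\}$.

We have found finitely many pairs $(t_0,x')$, where $t_0$ is an $a$-successor subtree of $t$, $x'\in V\cap Q$, and $\|\Xi'(t_0)-x'\|=O(\delta)$. Every $t_0$ occurs in a pair, and every $m_\psi$ is attained at some $x'$. Since $x'\in\Xi'(T_{j-1})$, the induction hypothesis gives a tree within $O(\delta)$ of $t_0$ whose $\Xi$-values are those of $x'$. Take these trees as the $a$-successors of $u'$, and give $u'$ the root label of $u$. ∎

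For a polyhedron $P$, its *Chvátal closure* $P'$ is the subset cut out by the inequalities $\beta\le\lfloor\max_P\beta\rfloor$, where $\beta$ ranges over the integer linear forms bounded above on $P$. This operation is monotone. We use a theorem of Cook, Gerards, Schrijver and Tardos [CGST86]; see also [Sch86, Theorem 23.4]. For every integer matrix $A$ there is $r$ such that, for every $b$, the $r$-fold closure of $\{y\mid Ay\le b\}$ is the convex hull of its integer points.

**Lemma 4.** *For every finite set $E$ of integer linear forms on $\mathbb R^m$, there is a finite set $E^*\supseteq E$ of such forms with the following property. Let $Y\subseteq\mathbb R^m$ be finite and non-empty, and suppose that $\max_Y\beta\in\mathbb Z$ for all $\beta\in E^*$. Then $Y$ lies in the convex hull of the integer points of $\{y\mid\beta(y)\le\max_Y\beta\text{ for all }\beta\in E\}$.*

*Proof.* Let $E_0=E$. Let $E_{i+1}$ be the finite set of integer forms $\sum_{\beta\in E_i}\lambda_\beta\beta$ with all $\lambda_\beta\in[0,1]$. Put $E^*=E_r$, where $r$ is given by the theorem for $E$. Write $b_\beta=\max_Y\beta$, and let $P_i\supseteq Y$ be defined by $\beta\le b_\beta$ for $\beta\in E_i$. It suffices to show that $P_{i+1}\subseteq P_i'$ for $i<r$.

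Let $\gamma$ be an integer form bounded above on $P_i$. By linear programming duality, there are $\lambda_\beta\ge0$ with $\gamma=\sum\lambda_\beta\beta$ and $\max_{P_i}\gamma=\sum\lambda_\beta b_\beta$. The form $\gamma_0=\gamma-\sum\lfloor\lambda_\beta\rfloor\beta$ belongs to $E_{i+1}$, and $b_{\gamma_0}\le\sum(\lambda_\beta-\lfloor\lambda_\beta\rfloor)b_\beta$. On $P_{i+1}$ we have $\gamma\le b_{\gamma_0}+\sum\lfloor\lambda_\beta\rfloor b_\beta$. The right side is an integer not exceeding $\max_{P_i}\gamma$, as required. ∎

Call a number, a vector or a tree *$k$-valued* if all its entries or label entries are multiples of $1/k$.

**Lemma 5** (Denominators). *For every $\Theta$ of modal depth at most $j$, there is $\Theta'\supseteq\Theta$ of modal depth at most $j$ with the following property. For all $k\ge1$ and $t\in T_j$, if $\Theta'(t)$ is $k$-valued, then $\Theta(t)=\Theta(t')$ for some $k$-valued $t'\in T_j$.*

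*Proof.* We use induction on $j$. For $j=0$, add the atoms. For $j>0$, define $\Xi$ as in Lemma 3, and obtain $\Xi'$ from the present induction hypothesis. Write $V=\Xi'(T_{j-1})$ as a finite union of polytopes
$$\tau_i=\{y\mid h(y)\le0\text{ for all }h\in H_i\},$$
where each $H_i$ is a finite set of integer affine functions.

Introduce a new coordinate $z_h$ for each $h\in\bigcup_iH_i$, and put $\iota(y)=(y,(\max(0,h(y)))_h)$. Let $E$ consist of the linear parts of
$$-\psi(y),\qquad -z_h,\qquad h(y)-z_h,\qquad -\psi(y)-\sum_{h\in H_i}z_h,$$
for all $\psi\in\Xi$, all $h$ and all $i$. Let $\Theta'\supseteq\Theta$ record over $\Xi'$ the integral functions $\beta\circ\iota$ for $\beta\in E^*$.

Suppose that $\Theta'(t)$ is $k$-valued. Then so is the root label of $t$, which we keep. Fix $a$ such that $t$ has $a$-successors. Let $X\subseteq V$ be the set of their $\Xi'$-vectors, and put $m_\psi=\min_X\psi$. Let $P$ be defined by $\beta\le\max_{\iota(X)}\beta$ for $\beta\in E$. Every $(y,z)\in P$ satisfies
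$$\psi(y)\ge m_\psi,\qquad z_h\ge0,\qquad z_h\ge h(y).\tag{2}$$
By (1), Lemma 4 applies to $k\cdot\iota(X)$. So $\iota(X)$ lies in the convex hull of the $k$-valued points of $P$.

Given $\psi\in\Xi$, choose $x\in X$ with $\psi(x)=m_\psi$, and choose $i$ with $x\in\tau_i$. The form $\psi(y)+\sum_{h\in H_i}z_h$ has value $m_\psi$ at $\iota(x)$. Hence it has value at most $m_\psi$ at some $k$-valued $(y,z)\in P$. By (2), $\psi(y)=m_\psi$ and $h(y)\le z_h=0$ for $h\in H_i$. Thus $y\in\tau_i\subseteq V$.

By the induction hypothesis, some $k$-valued tree in $T_{j-1}$ has the $\Xi$-values of $y$. Take these trees, one for each $\psi$, as the $a$-successors of $t'$. By (2), all the minima $m_\psi$ are preserved. ∎

We now build the formula from the leaves upwards. Let $F$ have depth $d$, and let $j\le d$. Call $\Theta$ *$j$-sufficient* if it has modal depth at most $j$ and the following holds. In any tree of $T_d$, the subtree at a node of depth $d-j$ can be replaced by any member of $T_j$ with the same $\Theta$-values without changing $F$.

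**Lemma 6.** *Let $F$ have depth $d$ and bounded slope, and respect mixing. If $j<d$ and there is a $j$-sufficient set, then there is a $(j+1)$-sufficient set.*

*Proof.* Let $\Theta$ be $j$-sufficient, and take $\Theta'$ and $c$ from Lemma 3. Apply Lemma 1 to $\Theta'$ and the cells of $F$. This gives finitely many polytopes $\sigma$ and maps $s_\sigma:\sigma\to\Lambda^S$. Let $N$ satisfy (M) for all the shapes involved, and let $L$ bound the slope of $F$.

There are finitely many integer linear forms on $\Lambda^S$ whose coefficients have absolute sum at most $L$. Compose them with $s_\sigma$, discard the compositions that are constant, and write each remaining one as a rational linear form plus a constant. Let $G_\sigma$ consist of these linear forms and their negatives. Choose an integer $M>0$ such that $M\ge Nc+\|g\|_1$ for all $\sigma$ and all $g\in G_\sigma$. Put
$$\mathcal F=\{\,g-M\operatorname{dist}(\cdot,\sigma)\mid \sigma\text{ as above},\ g\in G_\sigma\cup\{0\}\,\}.$$

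**Claim.** *Let $C$ be a context of height at most $d$ whose distinguished node has depth $d-j-1$. Let $Y\subseteq T_j$ be finite and non-empty, and let $t\in T_j$. If $f(\Theta'(t))\le\max_{u\in Y}f(\Theta'(u))$ for all $f\in\mathcal F$, then $F(C[Y,t])=F(C[Y])$.*

We use one observation repeatedly. Attaching a member of $T_j$ next to a sibling with the same $\Theta$-values does not change $F$. Indeed, sufficiency lets us replace it by a copy of that sibling, and copies do not matter by bisimulation invariance.

Choose $\sigma$ containing $x=\Theta'(t)$, and write $s=s_\sigma$. The hypothesis for $g=0$ shows that some member of $Y$ has its $\Theta'$-vector $x_0$ in $\sigma$. For $0<\varepsilon<1$, let $Y_\varepsilon$ consist of $Y$ and the trees $s((1-\varepsilon)x_0+\varepsilon e)$, where $e$ ranges over the vertices of $\sigma$. Define
$$m_g=\max_{u\in Y_\varepsilon}\bigl(g(\Theta'(u))-M\operatorname{dist}(\Theta'(u),\sigma)\bigr),$$
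$$U=\{y\in\operatorname{relint}\sigma\mid g(y)<m_g\text{ for all }g\in G_\sigma\}.$$
Each $g\in G_\sigma$ is non-constant on $\sigma$, so $U$ contains the average of the points $(1-\varepsilon)x_0+\varepsilon e$. Since $U$ is non-empty, its closure is $\{y\in\sigma\mid g(y)\le m_g\text{ for all }g\in G_\sigma\}$. This set contains $x$ and $x_0$.

For finite non-empty $Z\subseteq U$, put $\Psi(Z)=F(C[Y_\varepsilon,s(Z)])$. Each $\Psi_k$ is obtained by evaluating $F$ on one fixed frame, in which $k$ copies of $S$ have varying labels. A piece of $F$ involves at most $L$ of these copies. So $\Psi$ satisfies the hypotheses of Lemma 2 with $G=G_\sigma$.

Suppose that $\Psi$ is not constant. Take $Z$, $B$ and $g$ from Lemma 2, and fix $y\in B$. Since $g(y)<m_g$, there is $u\in Y_\varepsilon$ with
$$g(\Theta'(u))-Mr>g(y),\qquad\text{where }r=\operatorname{dist}(\Theta'(u),\sigma).$$
Let $z\in\sigma$ be nearest to $\Theta'(u)$. Then
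$$g(z)-g(y)>(M-\|g\|_1)\,r\ge Ncr.\tag{3}$$
By Lemma 3, there is $u'\in T_j$ with $\Theta(u')=\Theta(u)$ and $\rho(s(z),u')\le cr$. By the observation, attaching $u'$ next to $u$ does not change $F$.

For small $\lambda>0$, the point $y_\lambda=(1-\lambda)y+\lambda z$ lies in $B$. The trees $s(y)$ and $s(z)$ lie in one cell, and $s(y_\lambda)$ is their mixture. Apply (M) to $s(y)$, $s(z)$ and $u'$ in the context $C[Y_\varepsilon,s(Z)]$. Together with Lemma 2, this gives
$$\lambda\,(g(z)-g(y))=\bigl|\Psi(Z\cup\{y,y_\lambda\})-\Psi(Z\cup\{y\})\bigr|\le N\lambda cr,$$
which contradicts (3).

So $\Psi$ is constant. By continuity, $F(C[Y_\varepsilon,s(x)])=F(C[Y_\varepsilon,s(x_0)])$. As $\varepsilon\to0$, the trees added to $Y$ tend to $s(x_0)$, which has the same $\Theta$-values as a member of $Y$. By continuity and the observation, $F(C[Y,s(x)])=F(C[Y])$. Finally, sufficiency lets us replace $s(x)$ by $t$. This proves the claim.

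Let $\Theta^+$ record all of $\mathcal F$ over $\Theta'$, and consider two trees in $T_{j+1}$ with the same $\Theta^+$-values. They have the same root label. For each $a$, their successor sets $Y$ and $Y'$ are both empty, or they give the same maxima for all functions in $\mathcal F$. In the second case, repeated use of the claim gives $F(C[Y])=F(C[Y\cup Y'])=F(C[Y'])$. Treating one index at a time shows that $\Theta^+$ is $(j+1)$-sufficient. ∎

The last ingredient comes from the geometry of McNaughton functions [Mun11, Chapters 2–3]. Given finitely many rational polytopes in $[0,1]^m$, the cube has a *regular* triangulation in which each of them is a union of simplices. Assign to each vertex $x$ of such a triangulation a number in $[0,1]$ that is a multiple of $1/k$, where $k$ is the least common denominator of $x$. Then extending affinely on each simplex gives an integral piecewise linear function.

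**Theorem 1** (Modal McNaughton theorem). *A query is defined on finite models by an $\mathcal L$-formula of modal depth at most $d$ iff it has depth $d$, has bounded slope, and respects mixing.*

*Proof.* Necessity is Proposition 2. Conversely, let $F$ have the three properties. The set of atoms is $0$-sufficient. By Lemma 6, there is a $d$-sufficient set $\Theta$. So $\Theta(t)$ determines $F(t)$ for $t\in T_d$.

Take $\Theta'\supseteq\Theta$ from Lemma 5, put $V=\Theta'(T_d)$, and define $\gamma:V\to[0,1]$ by $\gamma(\Theta'(t))=F(t)$. Apply Lemma 1 to $\Theta'$, using covers on whose members $F$ is affine. Then $V$ is a finite union of rational polytopes $\sigma$, and $\gamma=F\circ s_\sigma$ is affine on each of them.

Let $x\in V$ be $k$-valued. By Lemma 5, $\gamma(x)=F(t')$ for some $k$-valued tree $t'$. The pieces of $F$ have integer coefficients, so $\gamma(x)$ is $k$-valued.

Take a regular triangulation of $[0,1]^{\Theta'}$ in which each $\sigma$ is a union of simplices. Assign $\gamma(x)$ to each vertex $x\in V$, and $0$ to the other vertices. The resulting integral function extends $\gamma$. By McNaughton's theorem, it is the truth function of a propositional formula. Substitute the members of $\Theta'$ for its variables. This gives $\phi\in\mathcal L$ of modal depth at most $d$ that agrees with $F$ on $T_d$. Both have depth $d$, so they agree on all finite models. ∎

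**Theorem 2** (Van Benthem–Rosen theorem). *A formula $\xi(v)\in\mathcal L_{\mathrm{FO}}$ is equivalent over finite models to an $\mathcal L$-formula iff it is bisimulation-invariant over finite models and respects mixing. The same holds with equivalence and bisimulation invariance taken over all models. If $\xi$ has quantifier rank $q$, then modal depth $2^q-1$ suffices.*

*Proof.* Necessity is Proposition 2 and the bisimulation invariance of modal formulas. Over finite models, sufficiency follows from Proposition 1 and Theorem 1.

Now let $\xi$ be bisimulation-invariant over all models and respect mixing. Let $\phi$, of depth at most $d=2^q-1$, agree with $\xi$ on finite models. A pointed model that uses only finitely many labels is $d$-bisimilar to a finite tree. The proof of Proposition 1, with Otto's theorem over all structures, shows that $\xi$ has the same value on both. So $\xi$ and $\phi$ agree on all models with finitely many labels.

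Every labelling is a uniform limit of labellings with finite range. Moving all labels by at most $\varepsilon$ changes the value of a formula by at most $\varepsilon$ times its length. Hence $\xi$ and $\phi$ agree on all models. ∎

For statements about sets of probability measures, the mixing condition follows from the usual identification of a set with its convex hull. Let $\mathcal P_a(w)$ be the set of labels of the $a$-successors of $w$. A *lower expectation* is a quantity $\min\{g(y)\mid y\in\mathcal P_a(w)\}$ for a rational linear form $g$; compare [HP07].

**Corollary 1.** *Let $F$ be a query of bounded slope, for example one defined in $\mathcal L_{\mathrm{FO}}$. Suppose that its value at $w$ depends only on $\mu(w)$ and the convex hulls of the sets $\mathcal P_a(w)$. Then $F$ is definable in $\mathcal L$. Moreover, it depends only on $\mu(w)$, on which sets $\mathcal P_a(w)$ are empty, and on finitely many fixed lower expectations.*

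*Proof.* The query has depth one. In (M), only the root labels of the attached trees can matter, and only when the distinguished node is the root. So we may take $y,z,t\in\Lambda$. Attaching $(1-\lambda)y+\lambda t$ changes nothing, and this label is within $\lambda\|z-t\|$ of $(1-\lambda)y+\lambda z$. Hence (M) holds with a single cell and $N=L$, and Theorem 1 applies.

In the proof of Lemma 6 for $j=0$, we may let $\Theta'$ be the set of atoms and use the single polytope $\sigma=\Lambda$ with the identity map. All functions in $\mathcal F$ are then linear on $\Lambda$, which gives the last assertion. ∎

## 5 Decidability and succinctness

We turn to the comparison proposed in [KS25]. Let $\mathcal L_{\mathrm{FH}}$ be the two-valued modal language whose atomic formulas are polynomial inequalities in $\pi_1,\dots,\pi_n$ with integer coefficients. Polynomials are written as sums of products of atoms. With linear inequalities only, this is the fragment of [FH94] with Boolean events and one measure per state. Allowing polynomials, as in [FHM90], matches the product connectives of $\mathcal L_{\mathsf{Pr}}$.

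**Definition 6.** A formula $\chi\in\mathcal L_{\mathrm{FH}}$ *captures* $\phi\in\mathcal L_{\mathsf{Pr}}$ if, in every finite model, $\chi$ holds exactly where $\phi$ has value $1$.

Let $d$ be the modal depth of $\phi$. For $j\le d$ and $t,u\in T_j$, write $t\sim_ju$ if replacing $t$ by $u$ at depth $d-j$ in a tree of $T_d$ never changes whether $\phi$ has value $1$ at the root.

The next proof is a Myhill–Nerode argument. A related use of definable equivalence relations appears in Libkin's work on variable independence [Lib03].

**Theorem 3.** *A formula $\phi\in\mathcal L_{\mathsf{Pr}}$ is captured in $\mathcal L_{\mathrm{FH}}$ iff each $\sim_j$ has finitely many classes. This is decidable, and a capturing formula can be computed when one exists. For $\phi\in\mathcal L$, linear inequalities suffice.*

*Proof.* If $\chi$ captures $\phi$, then trees that agree on all subformulas of $\chi$ are $\sim_j$-equivalent. So there are finitely many classes.

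Call a tree *small* if each node has at most $2\ell(\phi)+1$ successors. By pruning as in Lemma 1, every class contains a small tree. Suppose that some surrounding tree distinguishes $t$ from $u$. Keep its path to the replaced node. At every other retained node, keep a minimising successor for each modal subformula in each of the two resulting trees. This gives a small surrounding tree that still distinguishes $t$ from $u$.

Hence, on any two fixed shapes, $\sim_j$ is defined by a computable first-order formula over the ordered field of reals. This structure has effective quantifier elimination and definable choice. So we can define a set of small trees containing one representative of each class. A definable set is finite iff none of its coordinate projections contains a non-degenerate interval, and this is decidable. If the set is finite, each representative is definable.

Suppose that every $\sim_j$ has finitely many classes. By induction on $j$, we define each class on $T_j$ by an $\mathcal L_{\mathrm{FH}}$-formula of depth at most $j$. For $j=0$, use quantifier elimination.

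The class of $t\in T_{j+1}$ is determined by its root label and the sets $E_a$ of $\sim_j$-classes of its $a$-successors. To see this, replace the successors by representatives and delete copies. Each choice of $(E_a)_a$ is described by a modal formula built from the formulas for level $j$. For each choice, the root labels that give a prescribed class form a definable set. Quantifier elimination turns it into a Boolean combination of inequalities. A disjunction over all choices defines the class.

At level $d$ we obtain a formula that captures $\phi$. If $\phi\in\mathcal L$, the whole argument takes place in $\langle\mathbb R,+,<,1\rangle$, and all inequalities are linear. ∎

**Example 4.** Two formulas discussed in [KS25] are $\mathsf{Cert}_a(p)=\Box_a\mathsf{Pr}(p)\leftrightarrow\Diamond_a\mathsf{Pr}(p)$ and $\mathsf{NoDec}_a(p)=\mathsf{Pr}(p)\to\Box_a\mathsf{Pr}(p)$. Neither is captured in $\mathcal L_{\mathrm{FH}}$. Take two leaves at which $p$ has probabilities $r<r'$. For the first formula, a sibling with probability $r$ distinguishes them. For the second, a root with probability $r'$ does. So $\sim_0$ has infinitely many classes in both cases.

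Even when a capturing formula exists, it may be very long. The construction uses the halving idea of Savitch [Sav70].

**Theorem 4.** *Suppose that the atoms include $\mathsf{Pr}(p_1),\dots,\mathsf{Pr}(p_4)$ and that $\mathsf A\neq\varnothing$. There are formulas $\phi_k\in\mathcal L$ of length $O(k)$ that are captured in $\mathcal L_{\mathrm{FH}}$, but only by formulas of length $2^{\Omega(2^k)}$.*

*Proof.* Write $x,y,z,b$ for the four atoms, and fix one modal index. The formula $(x\oplus x)\wedge(\neg x\oplus\neg x)$ defines the tent map $f(x)=\min(2x,2-2x)$. Put
$$\mathrm{copy}(\beta,s,s')=(s\to\Box(\neg\beta\vee s'))\wedge(\neg s\to\Box(\neg\beta\vee\neg s')).$$
Suppose that $\beta$ is two-valued at all successors. Then this formula has value $1$ iff, at every successor with $\beta=1$, the value of $s'$ equals the current value of $s$. Let $\theta_0=y\leftrightarrow f(x)$ and
$$\begin{aligned}\theta_{i+1}={}&\Box(\theta_i\wedge(b\vee\neg b))\wedge\Diamond b\wedge\Diamond\neg b\\&\wedge\mathrm{copy}(\neg b,x,x)\wedge\mathrm{copy}(\neg b,z,y)\wedge\mathrm{copy}(b,z,x)\wedge\mathrm{copy}(b,y,y).\end{aligned}$$
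By induction, $\theta_i=1$ implies $y=f^{2^i}(x)$, and every value of $x$ occurs at the root of a finite tree with $\theta_i=1$. Put $\phi_k=\theta_k\wedge\neg y$. The values of $x$ compatible with $\phi_k=1$ form the set
$$D=\{r\in[0,1]\mid f^{2^k}(r)=0\},\qquad |D|=2^{2^k-1}+1.$$

For rational $r$, the condition "$\theta_i=1$ and $x=r$" is expressed by a formula $\chi_i^r\in\mathcal L_{\mathrm{FH}}$. Take $x=r\wedge y=f(r)$ for $\chi_0^r$. With $r'=f^{2^i}(r)$, let $\chi_{i+1}^r$ be
$$x=r\wedge z=r'\wedge y=f^{2^i}(r')\wedge\Diamond(b=0)\wedge\Diamond(b=1)\wedge\Box\bigl((b=0\wedge\chi_i^r)\vee(b=1\wedge\chi_i^{r'})\bigr).$$
Thus $\bigvee_{r\in D}\chi_k^r$ captures $\phi_k$.

Now let $\chi$ capture $\phi_k$ and have length $m$. The root labels of the trees satisfying $\chi$ form a set with at least $|D|$ connected components, since its projection to $x$ is $D$. This set is a union of sign classes, within $\Lambda$, of at most $m$ polynomials of degree at most $m$. In fixed dimension, these sign classes have $m^{O(1)}$ connected components in total [BPR06, Chapter 7]. Hence $m\ge2^{\Omega(2^k)}$. ∎

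## 6 Conclusion

We have characterised the functions definable in modal Łukasiewicz logic with crisp accessibility, with or without probabilistic atoms. For bisimulation-invariant first-order Łukasiewicz formulas, failure to respect mixing is the only obstacle to modal definability. We have also shown that many-valued formulas express properties that the two-valued language cannot, and that over finite models it is decidable which formulas do so.

Three questions remain open. Theorems 1 and 2 do not cover product connectives, because Lemma 2 needs a finite set of slopes. They also do not cover many-valued accessibility relations. Finally, we have not determined the exact complexity of the decision problem in Theorem 3.
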